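\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DE}{\Delta_{\sf E}}
\newcommand{\DI}{\Delta_{\sf I}}
\newcommand{\Cm}{C_{\sf max}}

\title{Information and Energy Transmission with Unknown Harvesting Functions: The Minimax Loss on Gaussian Channels with Polytope Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system for simultaneous information and energy transmission (SIET) has to be designed from finitely many measurements of its harvester. We determine how much energy this costs on a $d$-dimensional Gaussian channel with inputs in a polytope, at any fixed rate strictly between zero and capacity. The harvesting function is any measurable function of the channel output, with a known bound, for which the rate constraint costs at least $\gamma$ units of energy; $\gamma>0$ is fixed and sufficiently small. Input distributions may have point masses. If each of $m$ measurements records the channel output and the harvested energy, the minimax energy loss is $\Theta((\log m)^{d-1}/m)$, with or without measurement noise. Random pilots at the vertices and a plug-in design attain this order, and adaptive pilots cannot improve it. If only noisy samples of the mean harvested energy are available, the minimax loss is $m^{-1+o(1)}$ for $d=1$ but $m^{-1/2+o(1)}$ for every $d\ge2$. The upper bound in the first setting uses the fact that optimal inputs lie on zero sets of analytic functions. The matching lower bound uses a hypersurface of Fatou--Bieberbach type.
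\end{abstract}

\begin{IEEEkeywords}
energy harvesting, capacity-energy function, Gaussian channels, minimax rates, entire functions
\end{IEEEkeywords}

\section{Introduction}
In simultaneous information and energy transmission (SIET), one signal carries a message to a device and also powers it. The best tradeoff between the two tasks is the capacity-energy function \cite{Var}, which depends on the harvesting function of the receiver. Real harvesters are nonlinear and hard to model \cite{Survey}. One can optimize the signal for an approximate circuit model \cite{VRC}, or learn the harvesting function from measurements \cite{VHC}. The second approach raises a basic question: how close to optimal can a system designed from $m$ measurements be?

Seo and Varshney \cite{SV} gave guarantees for smooth harvesting functions. Seo and Kim \cite{SK} treated functions of bounded variation and obtained an energy loss of $O(m^{-1/3}\sqrt{\log m})$ from noisy samples. Their analysis requires bounded input densities. As they note, this excludes the optimal inputs of the peak-limited Gaussian channel. Their lower bound concerns a hypothetical channel that depends on $m$, and they leave multidimensional inputs to future work. Both papers bound the loss by a norm of the reconstruction error, a method that cannot certify a loss below order $m^{-1/2}$ from noisy samples.

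This work answers the question for Gaussian channels in every dimension $d$, with inputs in a polytope. As in \cite{Var,SK}, the decoder and the harvester receive the same signal $Y$. The harvested energy is $b(Y)$, and its mean given the input $x$ is $\beta(x)$. References \cite{SV,SK} place their assumptions on $\beta$ and allow general channels. We keep the relation between $b$ and $\beta$, and then need no regularity of $b$ beyond a bound. We fix a rate strictly between zero and capacity, and assume that communicating at this rate costs at least $\gamma>0$ units of energy. The upper bounds below hold for every fixed $\gamma>0$, and the lower bounds for every sufficiently small fixed $\gamma$.
\begin{itemize}
\item If the receiver records the channel output together with the harvested energy, the minimax energy loss is
\[
\Theta\big((\log m)^{d-1}/m\big).
\]
This is $\Theta(1/m)$ on the real channel and $\Theta(\log m/m)$ on the complex channel. Thus a loss of $\epsilon$ takes $\Theta(\epsilon^{-1}\log^{d-1}(1/\epsilon))$ measurements. The information loss satisfies the same upper bound.
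\item If only noisy values of $\beta$ are recorded, as in \cite{SV,SK}, the minimax loss is $m^{-1+o(1)}$ for $d=1$ and $m^{-1/2+o(1)}$ for $d\ge2$. On complex and multi-antenna channels, the required number of measurements is therefore roughly squared.
\end{itemize}

Several ingredients have precedents. The sparsity of optimal Gaussian inputs goes back to Smith \cite{Smith}; see \cite{CHK,EMM} for vector channels and \cite{DYPS} for bounds by counting zeros. Curvature of relative entropy is known to give $1/m$ rates in regularized bandit problems \cite{ZYGZ,Ji}. For estimating Gaussian mixtures in squared Hellinger distance, the optimal rates are $\log m/(m\log\log m)$ for compactly supported mixing laws on the line \cite{CW}, and $(\log m)^d/m$ for sub-Gaussian mixing laws \cite{WL}.

These results do not give our rate. Counting the polynomials needed to approximate $\beta$ would suggest $(\log m/\log\log m)^d/m$. The true loss is smaller, because an optimal input lies on a hypersurface. That hypersurface is unknown and may be singular, and we control all possible ones at once. For this we combine Weierstrass division with local Taylor expansions, in the spirit of \cite{CD}, and with Barvinok's tensor-power argument \cite{Bar}. The scalar case uses a moment comparison similar to those in \cite{WY}. For the lower bound, planes and spheres fall short by powers of $\log\log m$. We build a transcendental hypersurface by linearizing a shift-like polynomial map \cite{BP}, which is the classical Fatou--Bieberbach construction \cite{RR}.

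Section \ref{sec:form} sets up the problem. Sections \ref{sec:joint} and \ref{sec:only} treat the two kinds of samples, and Section \ref{sec:concl} concludes. The two analytic propositions are proved in the appendices.

\section{Background and Formulation}\label{sec:form}
\subsection{Capacity-Energy Function}
Let $\X\subset\R^d$ be a compact convex polytope with nonempty interior, and let $A=\max_{x\in\X}|x|$. Given $X=x\in\X$, the output $Y$ has density $\varphi(y-x)$, where $\varphi$ is the standard Gaussian density. This covers the interval and the square considered in \cite{SK}, at any signal-to-noise ratio. It also covers multi-antenna channels with a known matrix of full row rank and an amplitude limit on each real component.

For a finite signed measure $\mu$ on $\X$, write
\[
\ip g\mu=\int g\,d\mu,\qquad q_\mu(y)=\int\varphi(y-x)\,d\mu(x),\qquad Wf(x)=\int f(y)\varphi(y-x)\,dy .
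\]
An \emph{input} is a probability measure $p$ on $\X$. Its mutual information $I(p)$, in nats, is concave and weakly continuous in $p$ \cite{Smith,CHK}. Let $\Cm=\max_pI(p)$. For a continuous $g$ on $\X$, the energy-capacity and capacity-energy functions are
\[
B_g(R)=\max_{p:\,I(p)\ge R}\ip gp,\qquad C_g(B)=\max_{p:\,\ip gp\ge B}I(p).
\]
As usual, an input is identified with the random codebook that it generates. We fix $R\in(0,\Cm)$ and call $p$ \emph{feasible} if $I(p)\ge R$.

\subsection{Harvesting Functions and Losses}
A harvesting function is a Borel function $b$ on $\R^d$, and $\beta=Wb$. For $K,\gamma>0$, let
\[
\mathcal H(K,\gamma)=\{b:\ 0\le b\le K,\ \ B_\beta(0)-B_\beta(R)\ge\gamma\}.
\]
The second condition says that information and energy do trade off at rate $R$. We show after Theorem \ref{thm:lower} that it cannot be dropped. The losses of a feasible input $p$ are
\[
\DE(b,p)=B_\beta(R)-\ip\beta p,\qquad \DI(b,p)=C_\beta(\ip\beta p)-I(p).
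\]
They compare what $p$ actually delivers with what a designer who knows $b$ could deliver.

\subsection{Problem Formulation}
A \emph{design} chooses pilots $x_1,\dots,x_m\in\X$, possibly at random and depending on earlier observations, and then returns a feasible input $\wh p$. Let $Y_i$ be the channel output for $x_i$, and let $Z_i$ be independent $\mathcal N(0,\sigma^2)$ measurement errors. We consider two kinds of observations.
\begin{itemize}
\item \emph{Joint samples:} the design observes $Y_i$ and $T_i=b(Y_i)+Z_i$, where $\sigma\ge0$.
\item \emph{Energy-only samples:} the design observes $T_i=\beta(x_i)+Z_i$, where $\sigma>0$.
\end{itemize}
The minimax loss
\[
\inf_{\text{designs}}\ \sup_{b\in\mathcal H(K,\gamma)}\E[\DE(b,\wh p)]
\]
is denoted by $\Delta^{\sf joint}_m$ and $\Delta^{\sf only}_m$ in the two cases. Positive constants $c,C$ may change from line to line. They may depend on $\X,R,K,\gamma,\sigma$, but not on $m$ or $b$. We write $\|g\|_E=\sup_E|g|$ for a set $E$.

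\subsection{Gaussian Mixtures and Optimal Inputs}
Let $r$ be the output density when $X$ is uniform on the vertices of $\X$, and put $\|h\|_r^2=\int|h|^2/r$. A linear function on $\X$ is maximized at a vertex. Hence, for a constant $M$,
\begin{equation}\label{eq:dom}
\varphi(y-x)\le M r(y)\qquad(x\in\X,\ y\in\R^d).
\end{equation}
In particular $\|q_\mu\|_r\le\sqrt M\,|\mu|(\X)$. For inputs $p$ and $p'$,
\begin{equation}\label{eq:KL}
D(q_{p'}\|q_p)\ge\int(\sqrt{q_{p'}}-\sqrt{q_p})^2\ge\frac{\|q_{p'}-q_p\|_r^2}{4M}.
\end{equation}

The kernel $\varphi(y-z)$ is entire in $z\in\mathbb C^d$. Since $r(y)\ge c\varphi(y)e^{-A|y|}$,
\begin{equation}\label{eq:growth}
\|\varphi(\cdot-z)\|_r\le Ce^{C|z|^2}.
\end{equation}
So if $\int f^2r\le1$, then $Wf$ is entire and $|Wf(z)|\le Ce^{C|z|^2}$. Let $\mathcal T_k$ denote the Taylor polynomial of degree less than $k$, where $k\ge2$. Cauchy's estimate for $t\mapsto Wf(tz)$ on $|t|=\sqrt k$ gives, on any fixed bounded set $E\subset\mathbb C^d$,
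\begin{equation}\label{eq:taylor}
\|Wf-\mathcal T_kWf\|_E\le(C/\sqrt k)^k .
\end{equation}

We also use the following identity. Suppose $g=F+\lambda W\log q_p+\text{const}$ and $\ip Fp=0$. Since $I(p)$ is the differential entropy of $q_p$ minus a constant, every input $p'$ satisfies
\begin{equation}\label{eq:id}
\ip g{p-p'}=-\ip F{p'}+\lambda\big[I(p')-I(p)+D(q_{p'}\|q_p)\big].
\end{equation}
The next lemma is the standard optimality condition, with bounds on the multiplier.

\begin{lem}\label{lem:kkt}
Let $g$ be continuous with $\gamma_g:=B_g(0)-B_g(R)>0$, and let $p$ attain $B_g(R)$. Then $I(p)=R$, and there is
\[
\lambda\in\Big[\frac{\gamma_g}R,\ \frac{2\|g\|_\X}{\Cm-R}\Big]
\]
such that $F=g-\lambda W\log q_p-\ip{g-\lambda W\log q_p}p$ is nonpositive on $\X$ and vanishes on the support of $p$.
\end{lem}
\begin{IEEEproof}
The function $B_g$ is concave. Let $-\lambda$ be a supergradient at $R$. The supergradient inequality at $0$ and at $\Cm$ gives the bounds on $\lambda$. For every input $p'$, it also gives
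\begin{equation}\label{eq:lag}
\ip g{p'}+\lambda(I(p')-R)\le B_g(R).
\end{equation}
Taking $p'=p$ shows that $I(p)=R$. Now take $p'=(1-t)p+t\delta_x$. By \eqref{eq:id} and \eqref{eq:lag},
\[
tF(x)\le\lambda D(q_{p'}\|q_p)\le\lambda t^2\int\frac{(\varphi(y-x)-q_p(y))^2}{q_p(y)}\,dy .
\]
The integral is finite, so letting $t\downarrow0$ gives $F(x)\le0$. Since $F$ is continuous and $\ip Fp=0$, it vanishes on the support of $p$.
\end{IEEEproof}

\section{Joint Samples}\label{sec:joint}
We propose the following design. Send independent pilots that are uniform on the vertices of $\X$; on a square, these are QPSK symbols. Form
\begin{equation}\label{eq:est}
\wh\beta(x)=\frac1m\sum_{i=1}^mT_i\,\frac{\varphi(Y_i-x)}{r(Y_i)},
\end{equation}
and let $\wh p$ be any measurable choice of an input that attains $B_{\wh\beta}(R)$. This design needs no knowledge of $K$, $\gamma$ or $\sigma$.

The analysis rests on two propositions. The first limits the complexity of measures carried by analytic zero sets. Fix an open polydisc $\Omega\subset\mathbb C^d$ that contains $\X$, a point $x_*\in\Omega$, and $M_1\ge1$. Let
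\[
\mathcal F=\{F\text{ holomorphic on }\Omega:\ \|F\|_\Omega\le M_1,\ |F(x_*)|\ge1\}.
\]
Let $\mathcal M$ be the set of signed measures $\mu$ on $\X$ with $|\mu|(\X)\le2$ that are supported on the zero set of some $F\in\mathcal F$.

\begin{prop}\label{prop:upper}
The following hold with $C$ depending only on $\X,\Omega,x_*,M_1$.

(a) If $d=1$, then $|\ip\xi\mu|\le C\|\xi\|_\Omega\|q_\mu\|_r$ for every $\mu\in\mathcal M$ and every bounded holomorphic $\xi$ on $\Omega$.

(b) Let $d\ge2$, let $L\ge1$ be an integer, and let $w:\mathcal M\to[e^{-L},\infty)$ be any function. There are $\mu_1,\dots,\mu_J\in\mathcal M$ with $\log J\le CL^{d-1}$ such that every bounded holomorphic $\xi$ on $\Omega$ satisfies
\[
\sup_{\mu\in\mathcal M}\frac{|\ip\xi\mu|}{w(\mu)}\le C\Big(\|\xi\|_\Omega+\max_{j\le J}\frac{|\ip\xi{\mu_j}|}{w(\mu_j)}\Big).
\]
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
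\end{IEEEproof}

The second proposition gives a zero set on which this complexity is reached. Call a polynomially bounded smooth function on $\R^d$ \emph{band-limited} if its Fourier transform has compact support. By the Paley--Wiener--Schwartz theorem, this holds exactly when it extends to an entire function of exponential type. We use the kernel
\[
\psi(y)=c\prod_{i=1}^d\prod_{k\ge1}\Big(\frac{\sin(y_i/k^2)}{y_i/k^2}\Big)^2,\qquad\int\psi=1 .
\]
It is even, nonnegative and band-limited. The factors with $k^2\le|y_i|/e$ show that $\psi(y)\le C\exp(-c|y|^{1/2})$.

Call $S\subset\X$ \emph{admissible} if some real band-limited function $\theta$ equals $1$ on $S$ and satisfies $\theta(x)=O(|x|^{-2})$ on $\R^d$. Points and circles in $\X$ are admissible: translate, dilate and normalize a radial band-limited Schwartz function that is nonzero at the origin. Finite unions of admissible sets are admissible, by taking $1-\theta=\prod_i(1-\theta_i)$.

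\begin{prop}\label{prop:lower}
Let $d\ge2$. There are an admissible compact set $S\subset\X$ and a constant $C$ with the following property. For every $n\ge2$, there are $N=n^{d-1}$ points $s_1,\dots,s_N\in S$ such that
\begin{equation}\label{eq:gram}
\max_j|a_j|\le C^n\Big\|\sum_{j=1}^Na_j\varphi(\cdot-s_j)\Big\|_r\qquad\text{for all }a\in\R^N .
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\subsection{Energy Loss: Upper Bound}
We first show that the optimal and the plug-in inputs lie on a common zero set of the above kind.

\begin{lem}\label{lem:plug}
There are $\Omega,x_*,M_1$, depending only on $\X,R,K,\gamma$, with the following property. Let $b\in\mathcal H(K,\gamma)$, and let $\xi$ be bounded and holomorphic on $\Omega$ and real at real points. Let $p$ and $\wh p$ attain $B_\beta(R)$ and $B_{\beta+\xi}(R)$, and put $\mu=p-\wh p$. Then
\begin{equation}\label{eq:basic}
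c\|q_\mu\|_r^2\le\DE(b,\wh p)\le|\ip\xi\mu| .
\end{equation}
If $\|\xi\|_\Omega\le\gamma/4$, then $\mu\in\mathcal M$. If $d=1$, then $\DE(b,\wh p)\le C\|\xi\|_\Omega^2$, whatever the size of $\xi$.
\end{lem}
\begin{IEEEproof}
The left inequality in \eqref{eq:basic} follows from Lemma \ref{lem:kkt}, \eqref{eq:id} and \eqref{eq:KL}. The right one follows from $\ip{\beta+\xi}\mu\le0$.

Suppose $\|\xi\|_\Omega\le\gamma/4$, and let $g$ be $\beta$ or $\beta+\xi$. Then $\gamma_g\ge\gamma/2$. Since $\gamma\le K$, also $|g|\le2K$ at real points of $\Omega$. So the multiplier in Lemma \ref{lem:kkt} lies in a fixed compact subset of $(0,\infty)$. Every output density $q$ satisfies
\[
\tfrac12(|y|-A)_+^2\le-\log q(y)\le C(1+|y|^2).
\]
Hence the function $F$ of Lemma \ref{lem:kkt} satisfies $F(x)\ge c|x|^2-C$ at real points of $\Omega$, with constants that do not depend on $\Omega$. Choose a real $x_*$ at which this bound is at least $1$, and then a polydisc $\Omega$, centered at the origin, that contains $\X$ and $x_*$. By \eqref{eq:growth}, $\|F\|_\Omega$ is bounded by a constant. For a suitable $M_1$, the product of the two functions $F$ therefore lies in $\mathcal F$. It vanishes on the support of $\mu$, so $\mu\in\mathcal M$.

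Let $d=1$. If $\|\xi\|_\Omega\le\gamma/4$, then Proposition \ref{prop:upper}(a) and \eqref{eq:basic} give $\DE\le C\|\xi\|_\Omega\sqrt{\DE}$. Otherwise $\DE\le K\le C\|\xi\|_\Omega^2$.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
For all $R\in(0,\Cm)$, $K,\gamma>0$, $\sigma\ge0$ and $m\ge2$, the design based on \eqref{eq:est} satisfies
\[
\sup_{b\in\mathcal H(K,\gamma)}\E[\DE(b,\wh p)]\le C\,\frac{(\log m)^{d-1}}m .
\]
\end{thm}
\begin{IEEEproof}
Let $\xi=\wh\beta-\beta$. The $Y_i$ have density $r$, so $\xi(z)$ is a centered average of independent terms. By \eqref{eq:growth}, $\E|\xi(z)|^2\le C/m$ on $2\Omega$. The sub-mean inequality bounds $\|\xi\|_\Omega^2$ by $C\int_{2\Omega}|\xi|^2$, so
\begin{equation}\label{eq:sup}
\E\|\xi\|_\Omega^2\le C/m .
\end{equation}
For $d=1$, the theorem now follows from Lemma \ref{lem:plug}.

For $d\ge2$, apply Proposition \ref{prop:upper}(b) with
\[
L=\lceil\log m\rceil,\qquad k=L^{d-1},\qquad w(\mu)=\|q_\mu\|_r\sqrt{k/m}+k/m .
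\]
The measures $\mu_j$ do not depend on the data. For a fixed $\mu\in\mathcal M$, the variable $\ip\xi\mu$ is the centered average of $V_i=T_iq_\mu(Y_i)/r(Y_i)$. By \eqref{eq:dom}, $|q_\mu|\le2Mr$, so $\E|V_i|^\ell\le\ell!\,C^\ell\|q_\mu\|_r^2$ for all $\ell\ge2$. Bernstein's inequality \cite[Thm.~2.10]{BLM} gives
\[
\mathbb P\big[|\ip\xi\mu|>Ct\,w(\mu)\big]\le2e^{-tk}\qquad(t\ge1).
\]
Since $J\le e^{Ck}$, a union bound shows that $\Xi=\max_j|\ip\xi{\mu_j}|/w(\mu_j)$ satisfies $\E\,\Xi^2\le C$.

On the event $\|\xi\|_\Omega\le\gamma/4$, Lemma \ref{lem:plug} and Proposition \ref{prop:upper}(b) give
\[
\DE\le C(1+\Xi)\,w(p-\wh p)\le C(1+\Xi)\big(\sqrt{k\DE/m}+k/m\big).
\]
Hence $\DE\le C(1+\Xi)^2k/m$ on this event. Its complement has probability at most $C/m$ by \eqref{eq:sup}, and $\DE\le K$ always. Taking expectations completes the proof.
\end{IEEEproof}

\subsection{Energy Loss: Lower Bound}
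The next lemma turns small perturbations of an input on an admissible set into optimal inputs for bounded harvesting functions.

\begin{lem}\label{lem:hard}
Let $S$ be a nonempty admissible compact set. There are positive constants $\eta,\gamma_0,\epsilon_0,c,C$, depending only on $\X,R,K,S$, such that for every probability measure $\nu$ on $S$ there is an input $p_0$ with the following property. Consider the signed measures $\mu$ with
\[
\mu(\X)=0,\qquad|\mu|\le\eta\nu,\qquad\|q_\mu\|_r\le\epsilon_0 .
\]
To each of them one can assign an input $p_\mu$, equal to $p_0$ when $\mu=0$, and a real-analytic $b_\mu\in\mathcal H(K,2\gamma_0)$ with values in $[K/4,3K/4]$, such that:

(i) $I(p_\mu)=R$, and $p_\mu-p_0-\mu$ has total variation at most $C\|q_\mu\|_r$. The bound improves to $C\|q_\mu\|_r^2$ if $\int q_\mu\log q_{p_0}=0$.

(ii) $\DE(b_\mu,p')\ge c\|q_{p'}-q_{p_\mu}\|_r^2$ for every feasible $p'$.

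(iii) For two such measures $\mu,\mu'$, both $\DE(b_\mu,p_{\mu'})$ and $\|W[(b_\mu-b_{\mu'})^2]\|_\X$ are at most $C\|q_{p_\mu}-q_{p_{\mu'}}\|_r^2$.
\end{lem}
\begin{IEEEproof}
By weak continuity, there is a finitely supported input $\bar p$ that charges every vertex and has $I(\bar p)>R$. Then $q_{\bar p}\ge cr$. The set $S'=S\cup\operatorname{supp}\bar p$ is admissible. Let $\theta$ be the corresponding function.

\emph{A function that touches zero on $S'$.} The Hessian of $-\log r$ is the identity minus the covariance matrix of a distribution on the vertices, so it is bounded. Since $\psi$ is even, $f_0=\psi*(-\log r)$ differs from $-\log r$ by a bounded function. Subtract a constant from $f_0$ so that $Wf_0\le0$ on $\X$. The function $Wf_0$ is band-limited and $O(1+|x|^2)$. Therefore
\[
H=\big((1-\theta)^2-1\big)Wf_0
\]
is bounded and band-limited. Convolve $H$ with a real even Schwartz function whose Fourier transform equals $e^{|\omega|^2/2}$ near the spectrum of $H$. This gives a bounded band-limited $f_1$ with $Wf_1=H$. With $f=f_0+f_1$, we have $Wf=(1-\theta)^2Wf_0$. Thus
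\begin{equation}\label{eq:f}
f+\log r\text{ is bounded},\qquad Wf\le0\text{ on }\X,\qquad Wf=0\text{ on }S'.
\end{equation}

\emph{The inputs.} Let $v$ be a vertex and $h_2$ the binary entropy. Choose $\eta<1/4$ so small that $h_2(2\eta)+2\eta\Cm<R<(1-\eta)I(\bar p)$. The mutual information of
\[
\eta\bar p+\eta\nu+(1-2\eta)\big((1-t)\delta_v+t\bar p\big)
\]
is below $R$ at $t=0$ and above $R$ at $t=1$. Let $p_0$ be a member of this family with $I(p_0)=R$. For $\mu$ as in the statement, $p_0+\mu\ge\eta\bar p$, and
\[
I(p_0+\mu)-R=-\int q_\mu\log q_{p_0}-D(q_{p_0}+q_\mu\|q_{p_0}).
\]
The first term is $O(\|q_\mu\|_r)$ by Cauchy--Schwarz. The second is $O(\|q_\mu\|_r^2)$, because $D\le\chi^2$ and $q_{p_0}\ge cr$.

For $t\in[-\eta/2,1]$, the measure $(1-t)(p_0+\mu)+t\bar p$ is an input that dominates $(\eta/2)\bar p$. Its mutual information is concave in $t$. So it lies above the line through its values at $0$ and $1$ when $t\ge0$, and below that line when $t\le0$. For small $\epsilon_0$, the line has slope at least $(I(\bar p)-R)/2$. Hence the mutual information equals $R$ at some $t$ with $|t|\le C|I(p_0+\mu)-R|$. This defines $p_\mu$ and proves (i).

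\emph{The harvesting functions.} We have $cr\le q_{p_\mu}\le Mr$. By \eqref{eq:f}, for a small fixed $\lambda>0$,
\[
b_\mu=K/2+\lambda(f+\log q_{p_\mu})
\]
takes values in $[K/4,3K/4]$. Apply \eqref{eq:id} with $F=\lambda Wf$ and $p=p_\mu$. It shows that $p_\mu$ is optimal for $b_\mu$ and that
\[
\DE(b_\mu,p')\ge\lambda D(q_{p'}\|q_{p_\mu})
\]
for every feasible $p'$, with equality when $p'=p_{\mu'}$. Now (ii) follows from \eqref{eq:KL}, and the first bound in (iii) follows from $D\le\chi^2$. The second follows from \eqref{eq:dom} and $|b_\mu-b_{\mu'}|\le C|q_{p_\mu}-q_{p_{\mu'}}|/r$.

It remains to check the tradeoff condition. Let $D_x=D(\varphi(\cdot-x)\|q_{p_\mu})$. On $S'$ we have $Wb_\mu(x)=\text{const}-\lambda D_x$. The mean of $D_x$ is $R$ under $p_\mu$, and at least $I(\bar p)$ under $\bar p$. Since $p_\mu\ge(\eta/2)\bar p$, some $x\in S'$ has $D_x\le R-\frac\eta2(I(\bar p)-R)$. This point delivers at least $2\gamma_0:=\frac{\lambda\eta}2(I(\bar p)-R)$ more energy than $p_\mu$.
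\end{IEEEproof}

\begin{thm}\label{thm:lower}
For all $R\in(0,\Cm)$ and $K>0$, there is $\gamma_0=\gamma_0(\X,R,K)>0$ such that, for every $\gamma\in(0,\gamma_0]$ and $\sigma\ge0$,
\[
\Delta^{\sf joint}_m=\Theta\Big(\frac{(\log m)^{d-1}}m\Big).
\]
\end{thm}
\begin{IEEEproof}
By Theorem \ref{thm:upper}, only the lower bound remains. Let $m$ be large.

\emph{A packing.} For $d\ge2$, take $S$ and $s_1,\dots,s_N$ from Proposition \ref{prop:lower}, with $n=\lfloor c_1\log m\rfloor$. Choose $c_1$ so that the factor $C^n$ in \eqref{eq:gram} is at most $m^{1/4}$. For $d=1$, let $S$ consist of $N=6$ distinct points. Then \eqref{eq:gram} holds with a constant factor, by linear independence. In both cases $N\ge6$, and $N$ has order $(\log m)^{d-1}$.

Apply Lemma \ref{lem:hard} with $\nu$ uniform on the $s_j$. Put $\epsilon^2=c_2N/m$, where $c_2\le1$ is chosen below. The measures $\mu=\sum_ja_j\delta_{s_j}$ with $\mu(\X)=0$ and $\int q_\mu\log q_{p_0}=0$ form a Euclidean space of dimension at least $N-2$ under the norm $\|q_\mu\|_r$. On its ball of radius $\epsilon$, we have $|a_j|\le m^{1/4}\epsilon\le\eta/N$, so the lemma applies. By comparing volumes, this ball contains an $\epsilon/2$-separated set $\mathcal P$ with $2^{N-2}$ elements. By (i), the densities $q_{p_\mu}$, $\mu\in\mathcal P$, are at mutual distances between $\epsilon/4$ and $3\epsilon$.

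\emph{An auxiliary experiment.} Draw $\mu$ uniformly from $\mathcal P$. Suppose each pilot reveals $Y_i$ and a fresh $\{0,K\}$-valued variable with mean $b_\mu(Y_i)$. These means lie in $[K/4,3K/4]$. By (iii), the divergence between two hypotheses is at most $C\epsilon^2$ per sample, whatever the pilot. By the chain rule, it is at most $Cc_2N$ for all the data of an adaptive design.

Choose $c_2$ so that this is at most $\frac14\log|\mathcal P|$. By Fano's inequality, every estimator of $\mu$ errs with probability at least $1/2$. Apply this to the estimator that selects the $q_{p_\mu}$ nearest to $q_{\wh p}$. An error forces $\|q_{\wh p}-q_{p_\mu}\|_r\ge\epsilon/8$. By (ii),
\begin{equation}\label{eq:fano}
\E[\DE(b_\mu,\wh p)]\ge c\epsilon^2 .
\end{equation}
This remains true when the noise $Z_i$ is added, since a design could add it itself.

\emph{Return to joint samples.} Partition $\R^d$ into cubes of side $h$. Given $\mu$, define a random function $\tilde b$ independently on each cube. It equals $K$ with probability $b_\mu(\text{center})/K$, and $0$ otherwise. Keep $m$ fixed and let $h\to0$.

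For any design, two of the $Y_i$ share a cube with probability at most $m^2h^d$. On each newly visited cube, the value of $\tilde b$ is a fresh draw. By the continuity of $b_\mu$, \eqref{eq:dom} and dominated convergence, the law of the data converges in total variation to that of the auxiliary experiment with added noise.

Moreover, $W\tilde b(x)$ has variance at most $K^2h^d$, and its mean tends to $Wb_\mu(x)$. These functions are uniformly Lipschitz, so $\E\|W\tilde b-Wb_\mu\|_\X\to0$. Both $\DE$ and $B_\beta(0)-B_\beta(R)$ are $2$-Lipschitz in $\beta$ for the norm $\|\cdot\|_\X$. Hence $\tilde b\in\mathcal H(K,\gamma)$ with probability tending to one, and $\liminf_{h\to0}\E[\DE(\tilde b,\wh p)]\ge c\epsilon^2$. Since losses are at most $K$, this gives $\Delta^{\sf joint}_m\ge c\epsilon^2$.
\end{IEEEproof}

When $\sigma>0$, the last step is unnecessary. By (iii), the analytic functions $b_\mu$ themselves give divergence $O(\epsilon^2)$ per joint sample. Thus bounded analytic harvesting functions already force the full order of the loss.

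The tradeoff condition is necessary for this rate. Let $\sigma>0$, and consider the two functions $K/2\pm m^{-1/2}(b_0-K/2)$. The divergence between their data laws is bounded in $m$. For any feasible input, their two losses sum to $m^{-1/2}$ times the oscillation of $\ip{Wb_0}\cdot$ over feasible inputs, which is positive by (ii). Le Cam's two-point method \cite{Tsy} then gives a loss of $\Omega(m^{-1/2})$ over the class with $\gamma=0$.

\subsection{Information Loss}
The same design also loses little information.

\begin{cor}
Under the assumptions of Theorem \ref{thm:upper}, uniformly over $b\in\mathcal H(K,\gamma)$,
\[
\E[\DI(b,\wh p)]=O\big((\log m)^{d-1}/m\big).
\]
\end{cor}
\begin{IEEEproof}
If $\ip\beta{p'}\ge\ip\beta{\wh p}$, then \eqref{eq:lag} gives $\lambda(I(p')-R)\le\DE(b,\wh p)$. Since $\lambda\ge\gamma/R$ and $I(\wh p)\ge R$, we obtain $\DI\le(R/\gamma)\DE$.
\end{IEEEproof}

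\section{Energy-Only Samples}\label{sec:only}
We now turn to the noisy measurements of \cite{SV,SK}, with the sample locations chosen by the design. Here the real channel behaves differently from all others. An optimal scalar input has boundedly many mass points. In higher dimensions it can fill a curve, along which mass can be rearranged at almost no cost in information.

\begin{thm}\label{thm:only}
For all $R\in(0,\Cm)$ and $K>0$, there is $\gamma_1=\gamma_1(\X,R,K)>0$ such that, for every $\gamma\in(0,\gamma_1]$ and $\sigma>0$,
\[
\Delta^{\sf only}_m=\begin{cases}m^{-1+o(1)},&d=1,\\ m^{-1/2+o(1)},&d\ge2.\end{cases}
\]
The upper bounds hold for every $\gamma>0$ and are attained by repeated sampling on a regular grid.
\end{thm}
\begin{IEEEproof}
\emph{Upper bounds.} Let $k=\lceil\log m/\sqrt{\log\log m}\rceil$. Place a regular grid of $k^d$ points in a fixed cube inside $\X$, and sample each point $\lfloor m/k^d\rfloor$ times. Let $\wh\beta$ be the tensor-product polynomial that interpolates the sample means, and let $\wh p$ attain $B_{\wh\beta}(R)$.

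For $k$ equally spaced nodes $t_0,\dots,t_{k-1}$ spanning a fixed interval,
\begin{equation}\label{eq:lagr}
\prod_{i\ne j}|t_j-t_i|\ge(c/k)^{k-1}j!\,(k-1-j)!\ge C^{-k}.
\end{equation}
So the absolute values of the coefficients of each Lagrange basis polynomial sum to at most $C^k$, and these polynomials are bounded by $C^k$ on $\Omega$. Interpolation reproduces $\mathcal T_k\beta$. By \eqref{eq:taylor}, the error $\xi=\wh\beta-\beta$ satisfies
\[
\E\|\xi\|_\Omega^2\le C^k(k^{-k}+m^{-1})=m^{-1+o(1)}.
\]
Lemma \ref{lem:plug} gives $\DE\le2\|\xi\|_\Omega$ for every $d$, and $\DE\le C\|\xi\|_\Omega^2$ for $d=1$.

\emph{Lower bound for $d=1$.} By Jensen's inequality, $(Wb_\mu-Wb_{\mu'})^2\le W[(b_\mu-b_{\mu'})^2]$. So the proof of \eqref{eq:fano} applies to energy-only samples and gives $\Omega(1/m)$.

\emph{Lower bound for $d\ge2$.} Let $S\subset\X$ be a circle with center $x_0$ and radius $\rho>0$, parallel to the first two coordinate axes. Let $(\varrho(y),\vartheta(y))$ be the polar coordinates of the first two components of $y-x_0$. Apply Lemma \ref{lem:hard} with $\nu$ uniform on $S$, and put
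\[
j=\Big\lfloor\frac{3\log m}{4\log\log m}\Big\rfloor,\qquad h(y)=\cos(j\vartheta(y)),\qquad\mu=\eta h\nu .
\]
Then $e^{O(j)}j^{-j/2}=m^{-3/8+o(1)}$. The measure $\mu$ annihilates all polynomials of degree less than $j$. By duality and \eqref{eq:taylor},
\[
\epsilon:=\|q_\mu\|_r=\sup_{\int f^2r\le1}\ip{Wf}\mu\le m^{-3/8+o(1)}.
\]

Integration in polar coordinates gives $Wh(x)=\kappa(\varrho(x))h(x)$, where
\[
\kappa(u)=\int_0^\infty te^{-(t^2+u^2)/2}\,\mathrm I_j(ut)\,dt
\]
and $\mathrm I_j$ is the modified Bessel function. The bounds $(v/2)^j/j!\le\mathrm I_j(v)\le e^v(v/2)^j/j!$ show that both $\kappa(\rho)$ and $\|Wh\|_\X$ are $e^{O(j)}j^{-j/2}$. Set
\[
a=\frac{\sigma m^{-1/2}}{\|Wh\|_\X}=m^{-1/8+o(1)},\qquad b^\pm=b_0\pm ah .
\]
For large $m$, both functions lie in $\mathcal H(K,\gamma_0)$, with $\gamma_0$ from the lemma. For any design, the divergence between their data laws $P^\pm$ is at most $2$. Hence $\int\min(dP^+,dP^-)\ge e^{-2}/2$ \cite[Lemma~2.6]{Tsy}.

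Let $\beta_0=Wb_0$. The inputs $p_\mu$ and $p_{-\mu}$ are feasible, so every feasible $p'$ satisfies
\begin{align*}
\DE(b^+,p')+\DE(b^-,p')&\ge\ip{Wb^+}{p_\mu}+\ip{Wb^-}{p_{-\mu}}-2B_{\beta_0}(R)\\
&\stackrel{(a)}{\ge}a\ip{Wh}{p_\mu-p_{-\mu}}-C\epsilon^2\\
&\stackrel{(b)}{\ge}a\eta\kappa(\rho)-C\epsilon m^{-1/2}-C\epsilon^2=m^{-1/2+o(1)},
\end{align*}
where (a) uses parts (i) and (iii) of Lemma \ref{lem:hard}, and (b) uses part (i). Integrating against $\min(dP^+,dP^-)$ proves the claim.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We have found the minimax energy loss of SIET on Gaussian channels with polytope inputs, for bounded harvesting functions with a small fixed tradeoff gap $\gamma$. With joint samples it has order $(\log m)^{d-1}/m$. With noisy energy-only samples, its exponent is $1$ on the real channel and $1/2$ in all higher dimensions. On complex and multi-antenna links, a calibration procedure therefore gains substantially by keeping the received symbols.

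Several questions remain. We have not tracked how the constants depend on $\gamma$, the dimension or the signal-to-noise ratio, and the $m^{o(1)}$ factors in Theorem \ref{thm:only} are not determined. The exact order for round input sets, where \eqref{eq:dom} fails, and for harvesters with memory is also left open.

\appendices
\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence. It does not contain the zero function.

\begin{IEEEproof}[Proof of (a)]
By compactness and Hurwitz's theorem, every $F\in\mathcal F$ has at most $n_0$ zeros in $\X$, for a fixed $n_0$. Interpolate $\xi$ on the support of $\mu$ by Newton's formula. A divided difference of order $j<n_0$ is at most $\|\xi^{(j)}\|_\X/j!\le C\|\xi\|_\Omega$ in modulus. So the interpolating polynomial has degree less than $n_0$ and coefficients bounded by $C\|\xi\|_\Omega$. Hence
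\[
|\ip\xi\mu|\le C\|\xi\|_\Omega\max_{j<n_0}|\ip{x^j}\mu| .
\]
The Hermite polynomials satisfy $W\mathrm{He}_j=x^j$. Thus $|\ip{x^j}\mu|=|\int\mathrm{He}_j\,q_\mu|\le C\|q_\mu\|_r$ for $j<n_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
We approximate $\ip\xi\mu$ by a polynomial in parameters that describe $\mu$, and then count monomials.

\emph{Step 1: Localization.} Fix $F_0\in\mathcal F$ and $x\in\X$. There is a complex line through $x$ on which $F_0$ does not vanish identically near $x$. We can therefore choose complex affine coordinates $(z,\zeta)\in\mathbb C^{d-1}\times\mathbb C$, centered at $x$, whose closed unit polydisc lies in $\Omega$ and such that $F_0$ has no zero on
\[
\Sigma=\{|z|_\infty\le1,\ |\zeta|=1\}.
\]
For all $F$ near $F_0$ and all $|z|_\infty\le1$, the function $F(z,\cdot)$ has the same number $n$ of zeros in the unit disc, counted with multiplicity. Let $P_F(z,\zeta)$ be the monic polynomial in $\zeta$ with these zeros. Its coefficients are polynomials in the power sums $\frac1{2\pi i}\oint\zeta^j(\partial_\zeta F/F)\,d\zeta$. So they are holomorphic in $z$ and depend continuously on $F$, uniformly in $z$. On a small neighborhood of $F_0$, the difference
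\[
Q=P_F-P_{F_0}=\sum_{j<n}\sum_\alpha a_{\alpha j}z^\alpha\zeta^j
\]
satisfies $|Q|\le|P_{F_0}|/6$ on $\Sigma$.

Finitely many of the smaller polydiscs $\{|z|_\infty<1/3,\ |\zeta|<1\}$ cover $\X$. Partition $\X$ into Borel cells, each inside one of them, and intersect the corresponding neighborhoods of $F_0$. Finitely many such intersections cover $\mathcal F$. It therefore suffices to treat the set $\mathcal M'$ of measures whose function $F$ lies in one of them, and then to take the union of the resulting lists $\mu_j$. Fix one such $F$ for each $\mu\in\mathcal M'$.

\emph{Step 2: Polynomial approximation.} Let $\nu$ be the restriction of $\mu$ to one cell. If $n=0$, then $\nu=0$. Otherwise, for $|t|\le3$, put $P_t(z,\zeta)=P_{F_0}(tz,\zeta)+tQ(tz,\zeta)$ and
\[
\Psi(t)=\int\frac1{2\pi i}\oint_{|\omega|=1}\frac{\xi(tz,\omega)}{P_t(z,\omega)}\cdot\frac{P_t(z,\omega)-P_t(z,\zeta)}{\omega-\zeta}\,d\omega\,d\nu(z,\zeta).
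\]
Here $|P_t(z,\omega)|\ge|P_{F_0}(tz,\omega)|/2\ge c$. The difference quotient is a polynomial in $(\omega,\zeta)$ of degree less than $n$, with bounded coefficients. So $\Psi$ is holomorphic and bounded by $C\|\xi\|_\Omega$ on $|t|<3$. Since $P_1=P_F$ vanishes $|\nu|$-almost everywhere, Cauchy's formula gives $\Psi(1)=\ip\xi\nu$. Hence the sum of the Taylor coefficients of $\Psi$ up to order $L$ differs from $\ip\xi\nu$ by at most $C3^{-L}\|\xi\|_\Omega$.

Let $\nu_{\alpha j}=\int z^\alpha\zeta^j\,d\nu$ for $j<n$. In the integrand of $\Psi$, each coordinate of $z$ comes with a factor $t$, and each $a_{\alpha j}$ comes with $t^{1+|\alpha|}$. The coefficient of $t^\ell$ is therefore a linear combination of products
\[
\nu_{\alpha j}\prod_ia_{\alpha_ij_i},\qquad|\alpha|\le\ell,\qquad\sum_i(1+|\alpha_i|)\le\ell .
\]
The coefficients of this combination depend on $\xi$ and $F_0$, but not on $\mu$ or $F$.

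Regard the numbers $a_{\alpha j}$ and $\nu_{\alpha j}$ of all cells as variables of weight $1+|\alpha|$. Each is a bounded function on $\mathcal M'$. Since $\alpha$ has $d-1$ entries, at most $Cs^{d-2}$ variables have weight $s$. Summing over the cells, we obtain a polynomial $\Pi_\xi$ of weighted degree at most $3L$ such that
\begin{equation}\label{eq:approx}
|\Pi_\xi(\mu)-\ip\xi\mu|\le C3^{-L}\|\xi\|_\Omega\le Cw(\mu)\|\xi\|_\Omega\qquad(\mu\in\mathcal M').
\end{equation}

\emph{Step 3: Taking powers.} Let $k=L^{d-1}$. Evaluate the generating function of the monomials at $e^{-1/L}$. This shows that the logarithm of the number of monomials of weighted degree at most $3kL$ is at most
\[
3k+C\sum_{s\ge1}s^{d-2}\sum_{i\ge1}\frac{e^{-is/L}}i\le3k+CL^{d-1}\sum_{i\ge1}i^{-d}\le Ck .
\]
Let $V$ be the space of functions on $\mathcal M'$ spanned by these monomials divided by $w^k$. Its elements are bounded, its dimension $J$ is at most $e^{Ck}$, and it does not depend on $\xi$.

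Take a basis $v_1,\dots,v_J$ of $V$. Choose $\mu_1,\dots,\mu_J\in\mathcal M'$ so that $|\det(v_i(\mu_j))|$ exceeds half its supremum. By Cramer's rule, $|v(\mu)|\le2\sum_j|v(\mu_j)|$ for all $v\in V$ and $\mu\in\mathcal M'$. Applying this to $v=(\Pi_\xi/w)^k$ gives
\[
\sup_{\mathcal M'}\frac{|\Pi_\xi|}w\le(2J)^{1/k}\max_j\frac{|\Pi_\xi(\mu_j)|}{w(\mu_j)} .
\]
Since $(2J)^{1/k}\le C$, the claim follows from \eqref{eq:approx}.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
We construct a hypersurface on which every polynomial of degree $O(n)$ in local coordinates agrees with an entire function of slow growth, at a cost of only $C^n$ in size.

\emph{Step 1: An entire function.} Let $s=256$ and $\Lambda(\zeta_1,\dots,\zeta_d)=s^{-1}(\zeta_2,\dots,\zeta_d,\zeta_1)$, so that $\Lambda^d=s^{-d}\,\mathrm{Id}$. We solve
\begin{equation}\label{eq:poincare}
\Phi(\zeta)=s^d\Phi(\Lambda^d\zeta)+\Phi(\Lambda\zeta)^2
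\end{equation}
by a series $\Phi=\sum_{\ell\ge1}\Phi_\ell$ of homogeneous polynomials, with $\Phi_1=\zeta_1$. For $\ell\ge2$, the equation reads
\[
(1-s^{d(1-\ell)})\,\Phi_\ell(\zeta)=\sum_{i=1}^{\ell-1}\Phi_i(\Lambda\zeta)\,\Phi_{\ell-i}(\Lambda\zeta).
\]
All coefficients are therefore nonnegative. Since $2(\ell-1)s^{-\ell}\le1$, induction gives $\Phi_\ell(1,\dots,1)\le1$. So the series converges on the open unit polydisc, and by \eqref{eq:poincare} it converges everywhere.

Let $H(t)=\Phi(t,\dots,t)$ for $t\ge0$. Since $H(t)/t$ is nondecreasing, \eqref{eq:poincare} gives $H(t)\le sH(t/s)+H(t/s)^2$. Thus $H(t)+s\le(H(t/s)+s)^2$. Iterating, and using $s^{1/8}=2$ and $H(0)=0$, we obtain $\log^+H(t)\le Ct^{1/8}$ for all $t\ge0$. The functions $u_k=\Phi\circ\Lambda^k$ therefore satisfy
\begin{gather}
u_k^2=u_{k-1}-s^du_{k+d-1}\qquad(k\ge1),\label{eq:rewrite}\\
\prod_{k\ge0}\max(1,|u_k(\zeta)|)\le\exp(C|\zeta|^{1/8}).\label{eq:prod}
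\end{gather}

\emph{Step 2: The hypersurface.} Define $\tau_i(x)=1+x_i^2+\sum_jx_j^2$ for $i=1,\dots,d$, and let $\Gamma=\Phi\circ\tau$. On $\R^d$, we have $\Gamma\ge\tau_1\ge1+|x|^2$.

For $k<d$, the linear part of $u_k$ is $s^{-k}\zeta_{k+1}$. So the Jacobian determinant of $(u_0,\dots,u_{d-1})$ is a nonzero entire function, and it cannot vanish on an open subset of $\R^d$. The Jacobian determinant of $\tau$ is $2^d(d+1)\prod_jx_j$. Hence $(u_0,\dots,u_{d-1})\circ\tau$ is a local diffeomorphism at some interior point $x_0$ of $\X$. Put
\[
\Gamma_0=\Gamma(x_0),\qquad S=\{x\in\X:\Gamma(x)=\Gamma_0\}.
\]
The image of $S$ under $(u_1,\dots,u_{d-1})\circ\tau$ contains a fixed cube in $\R^{d-1}$.

\emph{Step 3: Proof of \eqref{eq:gram}.} Choose $s_1,\dots,s_N\in S$ that are mapped to the regular grid of $n^{d-1}$ points in this cube. The Lagrange basis polynomials of the grid have degree at most $dn$. By \eqref{eq:lagr}, the absolute values of their coefficients sum to at most $C^n$.

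Regard such a polynomial as an expression in $u_1,\dots,u_{d-1}$. In each monomial that contains a square $u_k^2$, replace one such square using \eqref{eq:rewrite}, and replace $u_0$ by $\Gamma_0$. This does not change the values on $\tau(S)$. It lowers the degree of the monomial, and multiplies the sum of the absolute coefficients by at most $\Gamma_0+s^d$. After at most $dn$ rounds, only square-free monomials in $u_1,u_2,\dots$ remain, and their absolute coefficients sum to at most $C^n$. Each of these monomials is bounded by \eqref{eq:prod}. Composing with $\tau$ gives entire functions $E_j$ with
\[
E_j(s_i)=\delta_{ij},\qquad|E_j(z)|\le C^n\exp(C|z|^{1/4}).
\]

Let $G,G'$ be independent standard Gaussian vectors, and put $f_j(y)=\E[E_j(y+iG')]$. Then $|f_j(y)|\le C^n\exp(C|y|^{1/4})$, so $\int|f_j|^2r\le C^{2n}$. The vector $G+iG'$ is circularly symmetric, so the mean value property gives $Wf_j(x)=\E[E_j(x+G+iG')]=E_j(x)$. For $\mu=\sum_ia_i\delta_{s_i}$, we conclude that
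\[
|a_j|=|\ip{E_j}\mu|=\Big|\int f_jq_\mu\Big|\le C^n\|q_\mu\|_r .
\]

\emph{Step 4: $S$ is admissible.} Let $\zeta\in[1,\infty)^d$. Since $\Phi$ has nonnegative coefficients, $t\mapsto\log\Phi(e^t\zeta)$ is convex. Therefore
\[
\sum_i\zeta_i\,\partial_i\log\Phi(\zeta)\le\log\Phi(e\zeta)-\log\Phi(\zeta)\le C|\zeta|^{1/8},
\]
and every term on the left is nonnegative. Write $[x]=1+|x|$. Since $|\nabla\tau_i|/\tau_i\le C/[x]$, on $\R^d$ we have
\[
0\le\log\Gamma(x)\le C[x]^{1/4},\qquad|\nabla\log\Gamma(x)|\le C[x]^{-3/4}.
\]
Using the second bound when $|y|\le|x|/2$, and the first otherwise, gives
\[
|\log\Gamma(x)-\log\Gamma(x-y)|\le C\min\big([y]^{1/4},\ [y][x]^{-3/4}\big).
\]

The function $U=\psi*(1/\Gamma)$ is band-limited. By $|e^t-1|\le|t|e^{|t|}$ and the decay of $\psi$,
\[
|\Gamma(x)U(x)-1|\le C[x]^{-3/4}\int\psi(y)\,[y]\,e^{C[y]^{1/4}}dy\le C[x]^{-3/4}.
\]
In particular $U=O(1/\Gamma)=O([x]^{-2})$. Now set
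\[
\theta=\big(1-U\cdot(\Gamma-\Gamma_0)\big)^3 .
\]
This function is real, equals $1$ on $S$, and is $O([x]^{-9/4})$ on $\R^d$. It is entire of exponential type, because $U$ is and $\Gamma$ has order at most $1/4$. Hence it is band-limited, and $S$ is admissible. \hfill\IEEEQED

\end{document}
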